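# Sharp Convergence Conditions for the BAS Iteration Method for Absolute Value Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-diagonal and anti-block-diagonal splitting (BAS) method for $Ax-|x|=b$, with parameter $\alpha\ge0$, is known to converge if $(1+\alpha)\|(\alpha I+A)^{-1}\|<1$. For every $\alpha>0$, we show that this condition is the endpoint of a curve of sharp conditions on $\|(\alpha I+A)^{-1}\|$ and $\|A^{-1}\|$. When $A+A^T$ is positive semidefinite and $\|A^{-1}\|$ is small, the guaranteed range of $\alpha$ grows from order $\|A^{-1}\|^{-2}$ to the optimal order $\|A^{-1}\|^{-4}$. For $0\le\alpha\le1/5$, we also give a sufficient condition which is necessary whenever $A$ is normal.

**Keywords:** Absolute value equation · BAS method · Convergence · Zames–Falb multiplier

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. This paper concerns the absolute value equation (AVE)

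$$Ax-|x|=b,\tag{1}$$

which is equivalent to the linear complementarity problem; see the survey [1]. Setting $y=|x|$ turns (1) into a two-by-two block system. By splitting this system, Li and Wu [2] obtained the following method.

**The BAS method.** Let $\alpha\ge0$ and let $\alpha I+A$ be nonsingular. From any pair $(x^{(0)},y^{(0)})$, compute

$$\begin{cases}x^{(k+1)}=(\alpha I+A)^{-1}(\alpha x^{(k)}+y^{(k)}+b),\\ y^{(k+1)}=(|x^{(k)}|+\alpha y^{(k)})/(1+\alpha).\end{cases}\tag{2}$$

Write $\beta=\|(\alpha I+A)^{-1}\|$ and $\nu=\|A^{-1}\|$ in the Euclidean norm. The main theorem of [2] gives convergence if

$$\beta(1+\alpha)<1.\tag{3}$$

Modified block schemes were later proposed in [3,4], and the convergence ranges of the related SOR-like, fixed point and relaxation methods were enlarged in [5,6]. For (2) itself, we know of no earlier weakening of (3). The proofs in [2,5,6] bound the norms of the two errors by a nonnegative $2\times2$ matrix, and use only that $|\cdot|$ is nonexpansive.

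We also use that $x+|x|$ and $x-|x|$ are nondecreasing in each coordinate. This gives three results.

- For every $\alpha>0$, Theorem 1 extends (3) to a family of sharp conditions on $(\beta,\nu)$.
- For $0\le\alpha\le1/5$, Theorem 2 determines all normal matrices for which (2) converges for every $b$ and every initial pair.
- For every $\alpha>0$, Corollaries 1 and 2 give the best conditions on $\nu$ alone, for positive semidefinite $A+A^T$ and for general $A$.

Like (3), all these conditions imply $\nu<1$. What they enlarge is the set of pairs $(A,\alpha)$ for which (2) is known to converge.

Our tool is the multiplier criterion of O'Shea and Younis [7], Zames and Falb [8], and Willems and Brockett [9], which was applied to optimization algorithms in [10]. The new step is to construct multipliers that reach the exact convergence boundary of (2).

Section 2 contains the convergence theory, Sect. 3 gives examples, and Sect. 4 concludes.

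## 2 Convergence of the BAS Method

We call the BAS method *convergent* if, for every $b$, (1) has a unique solution $x^*$ and (2) tends to $(x^*,|x^*|)$ from every initial pair. It is *linearly convergent* if, in addition, the error norms satisfy $e_k\le\Gamma\varrho^ke_0$, where $\Gamma$ and $\varrho<1$ depend only on $A$ and $\alpha$.

The strict decrease $e_{k+1}<e_k$ stated in [2] can fail even under (3). For $\alpha=0$, $A=2$ and $b=0$, the pair $(1,0)$ is mapped to $(0,1)$.

Put

$$a=1+\alpha,\quad C=\alpha I+A,\quad P=az-\alpha,\quad G(z)=P\,(zC-\alpha I).$$

For $z=e^{i\theta}$ and $0\ne v\in\mathbb C^n$, put

$$p=\tfrac12(v+G(z)v),\quad q=\tfrac12(v-G(z)v),\quad w=q^*p.$$

A *multiplier* is a function $M(z)=\mu-\sum_{j\in\mathbb Z}\mu_jz^j$ with $\mu_j\ge0$ and $\sum\mu_j\le\mu$. The first lemma is the criterion of [7–9] applied to (2). Its proof follows the homotopy argument of [11].

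**Lemma 1.** *Let $\alpha\beta<1$. If some multiplier satisfies $\operatorname{Re}(M(z)w)<0$ for all $|z|=1$ and $v\ne0$, then the BAS method is linearly convergent.*

*Proof.* At $z=1$ we have $4\operatorname{Re}w=\|v\|^2-\|Av\|^2$ and $M(1)\ge0$. Hence $\nu<1$, and (1) has a unique solution $x^*$ by the contraction principle. Let $\phi(v)=|x^*+v|-|x^*|$.

On $\ell^2(\mathbb Z;\mathbb R^n)$ define $(Zv)_k=v_{k+1}$ and

$$Q(v,u)=\langle M(Z)(v+u),v-u\rangle,\qquad F_sv=G(Z)v-s\phi(v),\quad 0\le s\le1.$$

Each coordinate of $v\pm s\phi(v)$ is a nondecreasing function of that coordinate of $v$. The rearrangement inequality, applied to cyclic shifts of longer and longer sections, gives

$$\langle Z^j(v+s\phi(v)),v-s\phi(v)\rangle\le\langle v+s\phi(v),v-s\phi(v)\rangle.$$

The right side is nonnegative, so $Q(v,s\phi(v))\ge0$. Compactness and Parseval's identity give $Q(v,G(Z)v)\le-\varepsilon\|v\|^2$ for some $\varepsilon>0$. These two values of $Q$ differ by $O(\|v\|\|F_sv\|)$. Thus $\|v\|\le c\|F_sv\|$ on $\ell^2$, with $c$ independent of $s$ and $b$.

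Now consider arbitrary sequences with $v_k=0$ for $k<0$. Call $s$ *good* if $F_sv\in\ell^2$ implies $v\in\ell^2$ for all such sequences. The value $0$ is good, because $\alpha\beta<1$ places all zeros of $\det G$ in the open unit disc.

Let $s$ be good. Truncating $F_sv$ after index $N-2$ and solving the recurrence leaves $v_0,\dots,v_N$ unchanged. Hence $\|v\|_{k\le N}\le c\|F_sv\|_{k\le N-2}$. If $|s'-s|\le1/(2c)$, this yields $\|v\|_{k\le N}\le2c\|F_{s'}v\|$, so $s'$ is good. Therefore $1$ is good.

For $v_k=x^{(k)}-x^*$ we have $y^{(k)}-|x^*|=Cv_{k+1}-\alpha v_k$ and $(F_1v)_k=0$ for $k\ge0$. Consequently $\sum_{k\ge0}e_k^2\le c'e_0^2$. Applying this from each index $j$ shows that $\sum_{k\ge j}e_k^2$ decreases geometrically. □

For $\lambda\ne-\alpha$, define

$$\chi_\pm(z)=(az-\alpha)((\lambda+\alpha)z-\alpha)\mp1.$$

Let $\Lambda_\alpha$ be the set of $\lambda$ for which all roots of $\chi_+$ and $\chi_-$ lie in the open unit disc. By the triangle inequality, $\Lambda_\alpha$ contains every $\lambda$ with $|\lambda+\alpha|>a$.

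**Lemma 2.** *Suppose that, for an eigenvalue $\lambda$ of $A$, one of $\chi_\pm$ has a root $z$. If $|z|=1$, or if $|z|>1$ and $\alpha\ne1$, then the BAS method is not convergent.*

*Proof.* Choose $b$ so that $x^*=\pm(1,\dots,1)^T$ solves (1). Near this solution the error map is linear and has the eigenvalue $z$. If $|z|=1$, some small errors stay small without tending to zero.

If $|z|>1$, an error tending to zero must enter the stable subspace, which is proper. Each affine piece of (2) has determinant $\det(\alpha^2I-\Sigma)/\det(aC)\ne0$, where $\Sigma=\operatorname{diag}(\pm1)$. So the initial pairs whose errors enter that subspace form a null set. □

For $\alpha>0$ we use the variables

$$m=2\alpha a(1-\cos\theta)\in[0,4\alpha a],\quad J=2\alpha a\sin\theta,\quad h=m(2\alpha^2+3\alpha-m).$$

Then $|P|^2=1+m$ and $J^2=m(4\alpha a-m)$. For $t\ge0$, put

$$f_1(t)=\alpha^2-1+\frac{2a}{1+t},\qquad f_2(t)=1+\frac{t(2\alpha+(\alpha-1)t)}{\alpha(1+t)},$$

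$$\ell=\frac{2a}{1+t},\qquad\delta=m-t,\qquad V=a+(\alpha-1)(1+t)(1+m).$$

**Lemma 3.** *The following identities hold:*

$$(1+m)\big(f_1(t)\|v\|^2-\|Cv\|^2\big)=\ell\delta\|v\|^2+2(2\alpha-m)\|q\|^2+2\operatorname{Re}\big((2a-m+iJ)w\big),\tag{4}$$

$$\alpha a(1+m)\big(f_2(t)\|v\|^2-\|Av\|^2\big)=-\tfrac12\ell\delta V\|v\|^2+2h\|q\|^2+2\operatorname{Re}\big((2\alpha a+h+i(m-\alpha)J)w\big).\tag{5}$$

*Moreover, the values $\lambda_\pm(z)$ of $\lambda$ for which $\chi_\pm(z)=0$ satisfy*

$$|\lambda_++\alpha|^2=f_1(m),\quad|\lambda_+|^2=f_2(m),\quad|\lambda_-|^2=f_2(m)-\frac{2h}{\alpha a(1+m)}.\tag{6}$$

*Proof.* Let $B_1=\alpha P$ and $B_2=\alpha P(1-z)$. Then

$$2B_1=2\alpha-m+iJ,\quad 2\alpha aB_2=h+i(m-\alpha)J,\quad|B_j+1|^2=(1+m)f_j(m).$$

Also $zPCv=(B_1+1)v-2q$ and $zPAv=(B_2+1)v-2q$. Since $q^*v=w+\|q\|^2$,

$$\|(B_j+1)v-2q\|^2=|B_j+1|^2\|v\|^2-4\operatorname{Re}B_j\,\|q\|^2-4\operatorname{Re}((B_j+1)w).$$

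This gives (4) and (5). Finally, $zP\lambda_\pm=B_2\pm1$ and $zP(\lambda_++\alpha)=B_1+1$ give (6). □

The next lemma collects the scalar estimates needed for Theorem 1.

**Lemma 4.** *Let $t>0$ and $t(t+3)\le2\alpha$. Put*

$$\kappa=1+t/2,\quad\Delta_0=4a/t,\quad\gamma=a+(\alpha-1)t,\quad R=\Delta_0+2a-2t+m,$$

$$K=2a^2/t+(\alpha-1)t+\gamma m,\quad S=(2\alpha-m)V+2h,\quad D=4\alpha-2t+(\ell-2)\delta.$$

*If $0\le m\le t$, then $V>0$, $S>0$, and*

$$\text{(i)}\ \ \kappa\ell R^2\ge4K\Delta_0,\qquad\text{(ii)}\ \ S\ge\kappa J^2(1+a|\delta|/V).$$

*If $t\le m\le4\alpha a$, then $V+a\delta>0$, $K/\Delta_0\ge a/2$, and*

$$\text{(iii)}\ \ \kappa\ell(R^2+J^2)\ge4K\Delta_0,\qquad\text{(iv)}\ \ S+\delta DK/\Delta_0\ge\kappa J^2.$$

*Proof.* The hypothesis means $a\ge a_0:=(1+t)(2+t)/2$. It gives $\ell\ge2+t$, $\gamma\ge1$, $K>0$ and $s:=2\alpha-t\ge2t$. It also gives

$$V_0:=2\alpha+(\alpha-1)t\ge\frac{at(2+t)}{1+t}>2t(1+t).\tag{7}$$

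(i) The claim is $(2+t)(tR)^2\ge16(1+t)tK$. Since $tR=2a(2+t)-t(2t-m)$, we have $(tR)^2\ge4a(2+t)[a(2+t)-t(2t-m)]$. So it suffices that

$$a^2(t^2+6t+4)\ge a(2+t)^2(2t-m)+4(1+t)[(a-2)t+\gamma m].$$

This is affine in $m$. At $m=0$ it follows from $a_0(t^2+6t+4)\ge2t(t^2+6t+6)$. At $m=t$ it reads

$$F(a):=a(t^2+6t+4)-t(2+t)(6+5t)+8t(1+t)^2/a\ge0.$$

For $a\ge a_0$ we have $F'(a)\ge t^2+6t+4-32t/(2+t)^2>0$. Finally,

$$2(2+t)F(a_0)=t(t^2-5)^2+t^4+16t^2+15t+16>0.$$

(ii) The function

$$E(m):=S-4\kappa\alpha am=2\alpha V_0+[2\alpha^2-2\alpha-(5\alpha-1)t]m-\gamma m^2$$

is concave, and

$$E(t)=s^2-t^2+2\alpha t(2\alpha-3t)-(\alpha-1)t^3\ge s^2-t^2>0.$$

Hence $S>0$ and $E(m)\ge2\alpha V_0|\delta|/t$ on $[0,t]$. By (7), $V-(1+t)am=V_0-2(1+t)m>0$ there. So $V>0$ and $VV_0\ge(2+t)a^2tm$. It follows that $S\ge4\kappa\alpha am(1+a|\delta|/V)$, and $J^2\le4\alpha am$ gives (ii).

(iii) Both sides are affine in $m$, and (i) covers $m=t$. Comparing slopes requires $(2+t)(2a+a^2t-t^2)\ge4(1+t)\gamma$. The difference of these two quantities, divided by $t$, is

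$$2(a-3/2)^2+7/2+t[(a-2)^2+2-t].$$

This is positive because $(a-2)^2+2>\alpha>t$.

(iv) For $\delta\ge0$ we have $V+a\delta=V|_{m=t}+V_0\delta>0$ and

$$K/\Delta_0=a/2+t(tV_0+\gamma\delta)/(4a)\ge a/2.$$

Also $D=2s+(\ell-2)\delta$ and $S-\kappa J^2=E(m)+\kappa m^2$. Dropping nonnegative terms, we obtain $S+\delta DK/\Delta_0-\kappa J^2\ge c_0+c_1\delta+c_2\delta^2$, where

$$\begin{aligned}c_0&=E(t)+\kappa t^2\ge s^2,\\ c_1&=s(2\alpha-3t)-2\alpha t^2+\frac{t^2V_0s}{2a}\ge-t^3(1-s/2),\\ c_2&=\kappa-\gamma+\frac{a(\alpha-t)}{1+t}+\frac{t\gamma s}{2a}\ge\frac t{2a}\big[\gamma s-a(\alpha+t-1)\big].\end{aligned}$$

Here we used $2\alpha-3t\ge t^2$, $V_0\ge at$ and $a/(1+t)\ge\kappa$.

If $\alpha\ge1$, then $\gamma\ge a$ and $s-(\alpha+t-1)=a-2t>0$. If $\alpha<1$, then $a(\alpha+t-1)<2t\le\gamma s$. So $c_2\ge0$ in both cases, which settles (iv) for $s\ge2$.

For $s<2$, use $t\le s/2$ and $\alpha\le3s/4$. These give $\delta\le4\alpha a\le15s/2$, and therefore

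$$t^3(1-s/2)\delta\le\tfrac{15}{16}s^4(1-s/2)\le\tfrac59s^2<c_0.\qquad\square$$

**Theorem 1.** *Let $\alpha>0$, and let $t\ge0$ satisfy $t(t+3)\le2\alpha$. If*

$$\beta^{-2}>\alpha^2-1+\frac{2(1+\alpha)}{1+t}\quad\text{and}\quad\nu^{-2}>1+\frac{t(2\alpha+(\alpha-1)t)}{\alpha(1+t)},\tag{8}$$

*then the BAS method is linearly convergent. For every such $\alpha$ and $t$, there is a real $2\times2$ matrix with equality in both conditions for which the method is not convergent.*

For $t=0$, condition (8) is exactly (3), because $\nu^{-1}\ge\beta^{-1}-\alpha$.

*Proof.* By continuity we may assume $t>0$. Since $\ell>2$, (8) gives $\alpha\beta<1$. We apply Lemma 1 with the multiplier

$$M=R+iJ=(\Delta_0+2a-2t)+2\alpha a(1-z^{-1}).$$

Suppose that $\operatorname{Re}(Mw)\ge0$ for some $z$ and $v\ne0$. By (8), the right sides of (4) and (5) are negative. With $v=p+q$, these two expressions and $\operatorname{Re}(Mw)$ are linear in the Gram matrix of $(p,q)$. All three are negative for a pair with $p=-q\ne0$. A convex combination of the two Gram matrices therefore yields a pair, again called $(p,q)$, for which both right sides are negative and $\operatorname{Re}(Mw)=0$.

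Write $w=\eta(J+iR)$ with $\eta$ real, and put $\xi=\eta J$. Expansion gives

$$2[2\alpha a+h+(\alpha-m)R]=V(\Delta_0+2\delta)-2\delta K.$$

So the two inequalities become

$$\ell\delta\|v\|^2+2(2\alpha-m)\|q\|^2-2(\Delta_0+2\delta)\xi<0,\tag{9}$$

$$-\tfrac12\ell\delta V\|v\|^2+2h\|q\|^2+[V(\Delta_0+2\delta)-2\delta K]\xi<0.\tag{10}$$

*Case 1: $\delta\le0$.* Adding $V/2$ times (9) to (10) gives $S\|q\|^2<2\delta K\xi$. Hence $\delta<0$ and $\xi<0$. Since $h\ge0$ and $K-V=a\Delta_0/2-2(\alpha-m)\le a\Delta_0/2$, (10) gives

$$\ell|\delta|\|v\|^2<2\Delta_0(1+a|\delta|/V)|\xi|.$$

Multiply these two estimates and use $\|v\|\|q\|\ge|\operatorname{Im}q^*v|=|\eta|R$. The result is

$$\ell SR^2<4K\Delta_0J^2(1+a|\delta|/V),$$

which contradicts (i) and (ii).

*Case 2: $\delta>0$.* Put $\Delta=\Delta_0-(\ell-2)\delta$. Since $\|v\|^2=\|p\|^2+\|q\|^2+2\xi$, (9) reads

$$\ell\delta\|p\|^2+D\|q\|^2-2\Delta\xi<0.$$

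If $\Delta\le0$, this is impossible, because $|\Delta|\le\min\{\ell\delta,D\}$ and $|\xi|\le\|p\|\|q\|$.

If $\Delta>0$, put $j=K/\Delta\ge K/\Delta_0$. By Lemma 4, $V/2+j\delta>0$. Adding this multiple of (9) to (10) gives

$$j\ell\delta^2\|p\|^2+(S+j\delta D)\|q\|^2<4\delta K\xi.$$

We have $\|p\|^2\|q\|^2\ge\eta^2(R^2+J^2)$. By (iv) and (iii), the left side is therefore at least

$$2\delta|\xi|\sqrt{j\kappa\ell(R^2+J^2)}\ge4\delta K|\xi|.$$

This is again a contradiction, so Lemma 1 applies.

For sharpness, choose $z$ with $m=t$, and let $A$ be a real normal $2\times2$ matrix with eigenvalues $\lambda_+(z)$ and $\overline{\lambda_+(z)}$. By (6), equality holds in both conditions. By Lemma 2, the method is not convergent. □

The multiplier above is fitted to one conjugate pair of boundary points. To treat all normal matrices at once, we must prescribe its argument on whole arcs.

**Lemma 5.** *Let $\tau$ be real, odd, $2\pi$-periodic and Lipschitz, with $\int_0^\pi\tau^2\int_0^\pi\tau'^2<1/64$. Then some multiplier equals $1+i\tau(\theta)$ times a positive function.*

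*Proof.* Write $i\tau=\sum\psi_jz^j$, where $\psi$ is real and odd. Carlson's inequality [12] states that $(\sum_{k\ge1}|c_k|)^4\le\pi^2\sum c_k^2\sum k^2c_k^2$ for real $c_k$. Applied to the sine coefficients of $\tau$, it gives $\|\psi\|_1^4\le4\int_0^\pi\tau^2\int_0^\pi\tau'^2$. Thus $\|\psi\|_1<1/2$.

The map $\omega\mapsto|\psi-\psi*\omega|$ is a contraction on the even nonnegative sequences in $\ell^1$. Its fixed point satisfies $\|\omega\|_1\le\|\psi\|_1/(1-\|\psi\|_1)<1$. Then

$$\Big(1-\sum\omega_jz^j\Big)(1+i\tau)=1-\sum\mu_jz^j,\qquad\mu_j=\omega_j-(\psi-\psi*\omega)_j\ge0.$$

The first factor is positive. Since $\psi-\psi*\omega$ is odd, $\sum\mu_j=\|\omega\|_1<1$. □

**Theorem 2.** *Let $0\le\alpha\le1/5$. Suppose that, for every unit vector $v\in\mathbb C^n$ and both values $c=\alpha^2\mp1$,*

$$a^2\|Cv\|^2-c^2>\alpha\,\big|\,a\|Cv\|^2+(a^2-c)\,v^*Cv-ac\,\big|.\tag{11}$$

*Then the BAS method is linearly convergent. If $A$ is normal, the following are equivalent: the method is convergent; it is linearly convergent; (11) holds; all eigenvalues of $A$ lie in $\Lambda_\alpha$.*

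*Proof.* We first prove sufficiency. For $\alpha=0$, (11) says $\nu<1$, and $M=1$ works. Let $\alpha>0$. By (11), $\beta^{-1}>(1+\alpha^2)/a>\alpha$.

Call a real number $\tau$ *admissible* at $\theta$ if $\operatorname{Re}((1+i\tau)w)<0$ for all $v\ne0$. The admissible numbers form an interval. We construct an admissible function on $[0,\pi]$. Its odd extension is then admissible because $A$ is real.

*Step 1: two admissible branches.* For a unit vector $v$ and $c=\alpha^2\mp1$, expansion and (11) give

$$\operatorname{Re}\big[(Gv\mp v)^*(az^2C-cI)v\big]=a^2\|Cv\|^2-c^2-\alpha\operatorname{Re}\big(z[a\|Cv\|^2+(a^2-c)v^*Cv-ac]\big)>0.\tag{12}$$

On the left, substitute $(az^2C-cI)v=(1+\alpha/P)(p-q)+(\alpha P\pm1)(p+q)$. This yields

$$\operatorname{Re}((R_++iJm)w)<m(m-2\alpha)\|q\|^2,\tag{13}$$

$$\operatorname{Re}((R_-+iJ(2+m))w)<(2+m)(2\alpha-m)\|p\|^2,$$

where $R_+=4a+m(2a-m)\ge4a$ and $R_-=(2+m)^2-2\alpha m>0$. Let $\theta_0=\arccos(\alpha/a)$, the point where $m=2\alpha$. Then $\tau_+=Jm/R_+$ is admissible on $[0,\theta_0]$, and $\tau_-=J(2+m)/R_-$ is admissible on $[\theta_0,\pi]$.

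Using $m'=J$, we find

$$\tau_+'\le m(6\alpha a-2m)/R_+\le9\alpha^2a/8\le0.054.$$

On $[0,\theta_0]$, $\tau_+$ increases and is at most $\alpha^2$.

On $[\theta_0,\pi]$, the function $R_-/(2+m)$ is at least $2(1+2\alpha)/a$, and its derivative in $m$ lies in $(0,1)$. With $H=\alpha a^2/(1+2\alpha)\le0.206$, we obtain there

$$0\le\tau_-\le H\sin\theta,\qquad|\tau_-'|\le H|\cos\theta|+H^2\sin^2\theta\le H.$$

*Step 2: joining the branches.* Let $L(\theta)=\tau_+(\theta_0)+\theta-\theta_0$. This line starts below $\tau_-$ and first meets it at some $\theta_1\le\theta_0+H$. On $[\theta_0,\theta_1]$,

$$0\le m-2\alpha\le2\alpha a(\theta-\theta_0)\le\alpha/2.$$

We show that $L$ is admissible on this interval. Put $d=1+2\alpha$. At $(z,c)=(1,\alpha^2-1)$ and $(-1,\alpha^2+1)$, (12) gives

$$\|Cv\|^2-2\alpha\operatorname{Re}v^*Cv>1-\alpha^2,$$

$$ad\|Cv\|^2+2\alpha^2\operatorname{Re}v^*Cv>(1+\alpha^2)(1+\alpha+2\alpha^2).$$

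Add these with weights $(1-\alpha)/2$ and $1/(2d)$. With $\vartheta=(1-2\alpha^2)/(2d)$, the sum is

$$(1-\vartheta)(\|Cv\|^2-f_1(2\alpha))+\vartheta(\|Av\|^2-f_2(2\alpha))>0.$$

Apply (4) and (5) with $t=2\alpha$. Here $\delta\ge0$ and $V\le4\alpha^3-2\alpha<0$, so the terms in $\|v\|^2$ can be dropped. This gives

$$g\|q\|^2+\operatorname{Re}((2+g+iJg_1)w)<0,\tag{14}$$

where

$$g=(1-\vartheta)(2\alpha-m)+\frac{\vartheta h}{\alpha a},\qquad g_1=1-\vartheta+\frac{\vartheta(m-\alpha)}{\alpha a}\in(0,5/4].$$

The function $g$ decreases on $2\alpha\le m\le5\alpha/2$. Since $\vartheta\ge0.46/d$ and $7+22\alpha\ge6.7ad$,

$$\frac g\alpha\ge-\frac12+\frac{\vartheta(7+22\alpha)}{4a}>\frac14.$$

Put $\varepsilon=m(m-2\alpha)/g$, so that $0\le\varepsilon\le20\alpha a(\theta-\theta_0)$. Adding $\varepsilon$ times (14) to (13) shows that

$$\tau_*=\frac{Jm+\varepsilon Jg_1}{R_++\varepsilon(2+g)}$$

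is admissible. Moreover,

$$\tau_*\le\tau_++12.5\alpha^2a(\theta-\theta_0)\le\tau_+(\theta_0)+0.654(\theta-\theta_0)\le L\le\tau_-.$$

So $L$ lies between two admissible numbers and is admissible.

*Step 3: the multiplier.* Let $\tau$ equal $\tau_+$, $L$ and $\tau_-$ on the three successive intervals. It is Lipschitz and vanishes at $0$ and $\pi$. Since $0<\pi/2-\theta_0<0.168$,

$$\int_0^\pi\tau^2\le\frac\pi2\alpha^4+H^2\Big(\frac\pi4+0.168\Big)<0.044,$$

$$\int_0^\pi\tau'^2\le\frac\pi2(0.054)^2+H+1.74H^2<0.29.$$

The product is less than $1/64$. Lemmas 5 and 1 give linear convergence.

*Step 4: normal matrices.* By the Schur–Cohn test [13], both roots of a quadratic $c_2z^2+c_1z+c_0$ lie in the open unit disc if and only if $|c_2|^2-|c_0|^2>|c_2\bar c_1-\bar c_0c_1|$. Hence an eigenvector satisfies (11) for both values of $c$ exactly when its eigenvalue lies in $\Lambda_\alpha$.

Condition (11) defines a convex set of pairs $(\|Cv\|^2,v^*Cv)$. If $A$ is normal, every such pair is a convex combination of those given by eigenvectors. So the eigenvalue condition implies (11). By Lemma 2, convergence implies the eigenvalue condition. □

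When $A+A^T$ is positive semidefinite, $\beta^{-2}\ge\alpha^2+\nu^{-2}$, with equality for skew-symmetric $A$. On this class, (3) therefore gives the condition $\nu^{-2}>1+2\alpha$. Theorem 1 gives the best possible one.

**Corollary 1.** *Let $\alpha>0$ and let $A+A^T$ be positive semidefinite. If*

$$\nu^{-2}>1+\frac{2\alpha}{1+\sqrt{2+2\alpha}},$$

*then the BAS method is linearly convergent. Convergence fails for a skew-symmetric $2\times2$ matrix attaining equality.*

*Proof.* Put $r=\sqrt{2a}$ and $t=2\alpha/(r+2)$. Then $1+t=r(r+1)/(r+2)<r$, so $t(t+3)<2\alpha$. Substitution gives $f_1(t)-\alpha^2=f_2(t)=1+2\alpha/(1+r)$, and Theorem 1 applies. By (6), its extremal eigenvalue is purely imaginary. □

For general $A$, the corollary in [2] uses the threshold $1+2\alpha$ for $\nu^{-1}$. The exact threshold is

$$\sigma_\alpha=\begin{cases}\max\Big\{2\alpha+\dfrac1{1+2\alpha},\ \Big(1+\dfrac{2\alpha}{1+\sqrt{1-\alpha^2}}\Big)^{1/2}\Big\},&0<\alpha\le1/5,\\[2mm]2\alpha+\dfrac1{1+2\alpha},&\alpha>1/5.\end{cases}$$

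**Corollary 2.** *Let $\alpha>0$. If $\nu^{-1}>\sigma_\alpha$, then the BAS method is linearly convergent. Convergence fails for some matrix with $\nu^{-1}=\sigma_\alpha$.*

*Proof.* Since $\sigma_\alpha>2\alpha$, we have $\alpha\beta<1$.

Let $\alpha>1/5$ and $s=\alpha|1-z|\in[0,2\alpha]$. The function $s+1/|P|=s+(1+as^2/\alpha)^{-1/2}$ has derivative at least $1-2\sqrt{a/(27\alpha)}>0$, so it is at most $\sigma_\alpha$. Hence $\|G(z)v\|\ge|P|(\nu^{-1}-s)\|v\|>\|v\|$, and Lemma 1 applies with $M=1$.

Let $\alpha\le1/5$. By (6),

$$\alpha|\lambda_+|^2=\alpha+2-\frac a{1+m}-(1-\alpha)(1+m),$$

$$\alpha|\lambda_-|^2=\text{const}+\frac{1+3\alpha}{1+m}+\frac{1+\alpha^2}a(1+m).$$

The first expression is largest at $(1+m)^2=a/(1-\alpha)$. The second is convex in $m$, and $|\lambda_-|$ has endpoint values $1$ and $2\alpha+1/(1+2\alpha)$. Thus $\sigma_\alpha$ is the maximum of $|\lambda_\pm(z)|$ over both signs and $|z|=1$. By continuity of the roots, the connected set $|\lambda|>\sigma_\alpha$ lies in $\Lambda_\alpha$.

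For a unit vector $v$, the number $v^*Av$ is a convex combination of points $\lambda$ with $|\lambda|=\|Av\|>\sigma_\alpha$. The pair $(\|Cv\|^2,v^*Cv)$ is the same combination of the pairs $(|\lambda+\alpha|^2,\lambda+\alpha)$. So (11) holds, and Theorem 2 applies.

In both ranges of $\alpha$, some $\lambda_\pm(z)$ with $|z|=1$ has modulus $\sigma_\alpha$. A real normal $2\times2$ matrix with this eigenvalue and its conjugate proves sharpness, by Lemma 2. □

## 3 Numerical Examples

The values in this section come from exact formulas, not from machine experiments.

**Example 1.** Table 1 lists the values that $\nu^{-1}$ must exceed.

**Table 1.** Thresholds for $\nu^{-1}$

| Class | Source | $\alpha=0.2$ | $\alpha=1$ | $\alpha=7$ | $\alpha=49$ |
|---|---|---|---|---|---|
| general $A$ | (3) | 1.400 | 3.000 | 15.000 | 99.000 |
| general $A$ | Corollary 2 | 1.114 | 2.333 | 14.067 | 98.010 |
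| $A+A^T\succeq0$ | (3) | 1.183 | 1.732 | 3.873 | 9.950 |
| $A+A^T\succeq0$ | Corollary 1 | 1.076 | 1.291 | 1.949 | 3.148 |

For a skew-symmetric matrix with $\nu=0.1$, (3) holds only for $\alpha<49.5$. Corollary 1 gives convergence for all $0<\alpha\le4999$. By Lemma 2, convergence fails at a value between $4999$ and $5000$.

**Example 2.** Theorem 2 does not extend to $\alpha=2$. The construction is in the spirit of the periodic counterexamples to Kalman's conjecture in [14].

Let $z=e^{2\pi i/3}$, and define $\lambda_\varepsilon$ by

$$(3z-2)((\lambda_\varepsilon+2)z-2)=\frac{1+\varepsilon\bar z}{-1+\varepsilon\bar z}.$$

At $\varepsilon=0$ we have $\lambda_0+2=-(37+43\sqrt3\,i)/38$. For $\chi_+$, the Schur–Cohn test reads $648>2\sqrt{50004}$, which holds. The polynomial $\chi_-$ has the simple root $z$ and a second root of modulus $\frac53\sqrt{19/91}<1$.

For small $\varepsilon>0$, the root $z$ moves to $z(1-2\varepsilon e^{i\pi/3}/N)+O(\varepsilon^2)$, where $N=z\chi_-'(z)=(-164+60\sqrt3\,i)/19$. Since $\operatorname{Re}(e^{i\pi/3}\bar N)=8/19>0$, it moves inward. Hence $\lambda_\varepsilon\in\Lambda_2$.

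Let $A$ be the real $3\times3$ circulant matrix with eigenvalue $\lambda_\varepsilon$ on $(1,z,z^2)^T$ and eigenvalue $2$ on $(1,1,1)^T$. It is normal, and its spectrum lies in $\Lambda_2$. Extend $(\zeta_0,\zeta_1,\zeta_2)=(-1,\varepsilon,0)$ periodically, and put $x^{(k)}=(\zeta_k,\zeta_{k+1},\zeta_{k+2})^T$.

By the choice of $\lambda_\varepsilon$, the nonconstant Fourier modes of $G(Z)x-|x|$ vanish, so this sequence is a constant vector $b$. With $y^{(k)}=Cx^{(k+1)}-2x^{(k)}-b$, we obtain an orbit of (2) of period three.

## 4 Conclusions

For every $\alpha>0$, the convergence condition of Li and Wu has been extended to a curve of sharp conditions, and the best bounds in terms of $\|A^{-1}\|$ alone have been found. For $0\le\alpha\le1/5$, convergence for a normal matrix is decided by its eigenvalues. This eigenvalue test fails at $\alpha=2$, and we have not determined the largest range of $\alpha$ on which it is valid.
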